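# The largest bounded-error advantage of GHZ states in simultaneous multi-party computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study function computation by $n$ players who share a GHZ state of arbitrary dimension, when each of players $2,\dots,n$ sends one of $q$ classical symbols to player 1. We ask how many bits can be needed to do without the entanglement. Classical protocols keep the same communication pattern, use shared randomness, may err with probability $1/3$, and are charged their expected total message length. For all $n\ge4$ and $q\ge2$, the answer is $\Theta(nq\log n)$, with absolute constants. The upper bound holds for all measurements and does not depend on the dimension of the state. The lower bound holds for an explicit Boolean function with a promise, whose quantum protocol never errs. In particular, for $q=n$, GHZ protocols with $(n-1)\log n$ bits can require order $n^2\log n$ classical bits, and never require more.

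## I. Introduction

The setting of this paper is a multi-party computation with a single receiver. Players $1,\dots,n$ hold private inputs. Each remote player $2,\dots,n$ sends one classical message to player 1 (Alice), who must then output a function of all the inputs.

For prime $n$, Meng and Ramamoorthy [1] studied a generalized inner product with a promise in this setting. Their quantum protocol uses one GHZ state per input coordinate, and every remote player sends one of $n$ symbols, for a total of $(n-1)\log n$ bits. Their classical protocol uses $(n-1)^2\log n^2$ bits, however many GHZ states it replaces.

These two costs suggest a question. *Does every protocol with these resources have a classical substitute of cost $O(n^2\log n)$, and does any function need that much?* The function of [1] does not need it. In Algorithm 2 of [1], Alice uses the messages only through a sum modulo $n^2$ with one term per player, so $2(n-1)\log n$ bits suffice. We show that, for bounded-error classical protocols charged by expected length, both parts of the question nevertheless have the answer yes.

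**Background:** Entanglement assisted protocols with classical messages were introduced by Cleve and Buhrman [2]. For two players, Shi and Zhu [3] showed that a $c$-bit protocol has a bounded-error classical simulation with $2^{O(c)}$ bits, whatever the amount of entanglement.

For more players, Pérez-García et al. [4] and Briët, Buhrman, Lee and Vidick [5] showed that a GHZ state of any dimension increases the bias of an $n$-player XOR game by a factor of at most $2^{O(n)}$. Guessing the transcript and repeating then gives a simulation with $q^{O(n)}$ bits. This is the best dimension-independent bound that we know of for general protocols in our model. The bias ratio can really be exponential in $n$ (see [5]), so a polynomial bound needs a different argument.

**Related Work:** Better simulations are known in special cases. Palazuelos, Pérez-García and Villanueva [6] reproduce the expected product of $\pm1$ outcomes on GHZ states of any dimension, using communication among the players. Bannink et al. [7] treat zero-error GHZ strategies whose answer is the sum of the outcomes modulo $q$. They reduce such a strategy to one angle per player, and rounding the angles gives a protocol with $O(n\log nq)$ bits. Brassard, Devroye and Gravel [8], [9] give exact interactive simulations, with $O(n^2)$ expected bits for the qubit GHZ state and a cost that grows with the dimension in general.

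For lower bounds, Buhrman, van Dam, Høyer and Tapp [10] used sums of angles to separate one bit per player from about $n\log n$ bits for zero-error one-round classical protocols. The closest recent work is by Chakraborty, Banik and de Wolf [11], who extend the hidden matching problem [12], [13] to several senders sharing a GHZ state. With $q$-ary messages they obtain a total lower bound of $\Omega(\sqrt q)$. Unlike ours, their bound also holds against quantum messages. For two players, separations that are linear in the dimension of a quantum message are studied in [14], [15].

Our hard function combines the angles of [10] with the matchings of [11]–[13]. Its new feature is that each sender sees the matching hidden inside a different partition. This prevents the senders from coordinating the birthday strategy that solves hidden matching with $O(\sqrt q)$ bits.

**Main Contributions:** In the model of Section II, we prove the following.

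- Every bounded-error GHZ protocol with $q$-ary messages has a bounded-error classical substitute with shared randomness in which each remote player sends $O(q\log n)$ bits in expectation.
- We give a Boolean function with a promise and a zero-error GHZ protocol for it with $q$-ary messages. The dimension of the state is polynomial in $nq$.
- For $n\ge4$, every bounded-error simultaneous classical protocol for this function sends $\Omega(nq\log n)$ bits in expectation.

Section II defines the model and the function, and Section III gives the quantum protocol. Section IV presents the general classical protocol, and Section V proves the lower bound. Auxiliary lemmas are proved in the appendices.

## II. Problem formulation

We write $[d]=\{1,\dots,d\}$ and $e(x)=\exp(2\pi\mathrm i x)$. The function $\log$ has base 2. Entropy, mutual information and the relative entropy $\mathrm{KL}$ are measured in nats. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

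### A. Classical/Quantum Communication Scenarios

Let $f$ be a function with values in a finite set $\mathcal Y$, defined on a subset (the promise) of a product $\mathcal X_1\times\dots\times\mathcal X_n$ of finite sets. Player $p$ receives the $p$-th argument. A protocol has *bounded error* if, on every promised input, Alice outputs the value of $f$ with probability at least $2/3$.

In an *$(n,q)$-GHZ protocol* the players share
$$|\Phi_d\rangle=\frac1{\sqrt d}\sum_{k\in[d]}|k\dots k\rangle$$
for some finite $d$. Remote player $p$ applies a POVM $\{E_p^{s}\}$ with $q$ outcomes, chosen according to her input, and sends the outcome $s_p$. Alice applies a POVM $\{F_{\vec s}^{\,y}\}_{y\in\mathcal Y}$, chosen according to her input and $\vec s=(s_2,\dots,s_n)$, and outputs the outcome. A tensor product of GHZ states is a GHZ state, so the protocol of [1] is an $(n,n)$-GHZ protocol.

In a *classical protocol* the players share randomness. Each remote player sends Alice one string from a prefix-free set, and there is no other communication. The cost is the expected total length, maximized over promised inputs. Let $\mathrm{CC}(f)$ be the infimum of this cost over bounded-error protocols. Define
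$$\mathrm{CC}(n,q)=\sup\{\mathrm{CC}(f): f\text{ has a bounded-error }(n,q)\text{-GHZ protocol}\}.$$

**Theorem 1.** *For all $n\ge4$ and $q\ge2$, $\mathrm{CC}(n,q)=\Theta(nq\log n)$.*

The upper bound is Theorem 3. The lower bound follows from Theorems 2 and 4.

### B. Block Matching Function with a Promise

Let $N$ be the power of two with $n\le N<2n$, and let $d$ be even. Every player $p$ holds a vector $x^p\in\mathbb Z_N^d$. Every remote player $p$ also holds a partition $\pi_p$ of $[d]$ into blocks of size at most $q$. Alice also holds a perfect matching $\mathcal M$ of $[d]$ and copies of $\pi_2,\dots,\pi_n$. The promise has two parts.

1. For every $p\ge 2$, each pair of $\mathcal M$ lies inside a block of $\pi_p$.
2. There is a bit $b$ such that
$$\sum_{p=1}^n(x^p_k-x^p_l)=b\,\frac N2\pmod N\qquad\text{for all }\{k,l\}\in\mathcal M.$$

The function $\mathrm{BM}_{n,q,d}$ equals $b$.

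## III. Proposed Quantum Protocol

**Theorem 2.** *For $n,q\ge2$ and even $d$, the function $\mathrm{BM}_{n,q,d}$ has a zero-error $(n,q)$-GHZ protocol that uses $|\Phi_d\rangle$.*

Let $B_p(k)$ be the block of $\pi_p$ containing $k$, and let $a_p(k)\in\{0,\dots,q-1\}$ be the position of $k$ in that block. The quantum Fourier transform (QFT) maps $|a\rangle$ to $q^{-1/2}\sum_{s=0}^{q-1}e(sa/q)|s\rangle$. As in [1], [11], the remote players shift phases and measure in a Fourier basis. Here they leave the name of the block unmeasured.

> **Algorithm 1: Quantum protocol**
>
> 1. Each remote player $p$ applies the isometry $|k\rangle\mapsto e(x^p_k/N)\,|B_p(k)\rangle|a_p(k)\rangle$.
> 2. She applies the QFT to the second register, measures that register, and sends the outcome $s_p$.
> 3. Alice applies $|k\rangle\mapsto e\big(x^1_k/N-\sum_{p\ge2}s_pa_p(k)/q\big)|k\rangle$.
> 4. Alice measures in the basis $\{(|k\rangle\pm|l\rangle)/\sqrt2:\{k,l\}\in\mathcal M\}$. She outputs $0$ for a plus sign and $1$ for a minus sign.

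*Proof of Theorem 2.* Put $\theta_k=\sum_{p=1}^nx^p_k$. For every $\vec s$, the state after Step 3 is
$$\frac1{\sqrt d}\sum_ke(\theta_k/N)\,|k\rangle|B_2(k)\rangle\cdots|B_n(k)\rangle .$$
For $\{k,l\}\in\mathcal M$, the promise gives $B_p(k)=B_p(l)$ for all $p\ge2$ and $e(\theta_l/N)=(-1)^be(\theta_k/N)$. The two terms therefore combine into a product vector whose factor in Alice's system is $|k\rangle+(-1)^b|l\rangle$. Every outcome with the wrong sign has probability zero. ∎

## IV. Proposed Classical protocol

We now simulate an arbitrary GHZ protocol.

**Theorem 3.** *Let $n,q\ge2$. If $f$ has a bounded-error $(n,q)$-GHZ protocol, then it has a bounded-error classical protocol in which every remote player sends $O(q\log n)$ bits in expectation on every promised input.*

Fix the inputs, and write $X(k,l)=\langle k|X|l\rangle$ for a matrix $X$. The quantum protocol outputs $y$ with probability
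$$P(y)=\sum_{\vec s}\sum_{k,l}F_{\vec s}^{\,y}(k,l)\,G_{\vec s}(k,l),\qquad G_{\vec s}(k,l)=\frac1d\prod_{p=2}^nE_p^{s_p}(k,l).\tag{1}$$
As in [5], we view the sum over $l$ as a generalized inner product of the $k$-th rows of the players' matrices. Alice will estimate $P$ from a random row.

Each remote player rescales her row so that its entries have modulus at most one and its expected squared norm is at most $q$. To correct for the rescaling without interaction, we use a random variable $t$ with density $1/\cosh(\pi t)$. The Fourier transform of this density gives
$$\varphi(u):=\frac{2\sqrt u}{1+u}=\mathbb E\,u^{\mathrm it}\qquad(u>0).\tag{2}$$
This identity is familiar from operator arithmetic–geometric mean inequalities [16]. It is useful here because $u^{\mathrm it}$ is multiplicative in $u$, so that it factors over the players.

The rows are transmitted by means of the next two lemmas.

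**Lemma 1** (Harsha, Jain, McAllester and Radhakrishnan [17]). *Let $Q$ be a distribution on a finite set, and let two players share a sequence of independent samples from $Q$. A sender who knows a distribution $\nu$ with $\mathrm{KL}(\nu\|Q)<\infty$ can select an index whose sample has distribution exactly $\nu$. Under a fixed prefix-free code, the index has expected length $O(1+\mathrm{KL}(\nu\|Q))$.*

**Lemma 2.** *Let $\eta=\cos(\pi/4n)$, and let $Q$ be uniform on the $4n$-th roots of unity. For every complex $w$ with $|w|\le1$, there is a distribution $\nu_w$ on these roots with mean $\eta w$ and $\mathrm{KL}(\nu_w\|Q)\le4|w|^2\ln(4n)$.*

Lemma 2 is proved in Appendix A.

> **Algorithm 2: One trial of the classical protocol**
>
> 1. The shared randomness specifies a uniform $k\in[d]$, copies $t_1,\dots,t_d$ of $t$, and a set $S\subseteq[d]$ containing each point with probability $q^{-1/2}$. All these choices are independent.
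> 2. Each remote player $p$ independently draws $s_p$ with probability $E_p^{s_p}(k,k)$. Writing $E=E_p^{s_p}$, she computes
> $$w_p(l)=\frac{E(k,l)}{\sqrt{E(k,k)E(l,l)}}\left(\frac{E(l,l)}{E(k,k)}\right)^{\mathrm it_l},$$
> with $w_p(l)=0$ if $E(l,l)=0$.
> 3. She sends $s_p$. Using Lemma 1 with fresh samples from $Q^S$, she also sends a sample $(\xi_p(l))_{l\in S}$ from $\bigotimes_{l\in S}\nu_{w_p(l)}$.
> 4. For each $y\in\mathcal Y$, Alice computes
> $$\widehat Z(y)=\frac{\sqrt q}{\eta^{\,n-1}}\sum_{l\in S}F_{\vec s}^{\,y}(k,l)\prod_{p=2}^n\xi_p(l).$$

Since $E$ is positive semidefinite, $|w_p(l)|\le1$, so Step 3 is well defined. The following lemma is proved in Appendix B. The norms in it are Euclidean.

**Lemma 3.** *In Algorithm 2,*

- *(a) $\mathbb E\|w_p\|^2\le q$ for every remote player $p$;*
- *(b) $\mathbb E\operatorname{Re}\widehat Z(y)=P(y)$ for every $y$;*
- *(c) $\mathbb E\|\widehat Z\|^2\le4\sqrt q$.*

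*Proof of Theorem 3.* Run $\lceil432\sqrt q\rceil$ independent trials in parallel, and let $\widehat P$ be the average of the vectors $\operatorname{Re}\widehat Z$. Alice outputs a maximizer of $\widehat P$.

By (b) and (c), $\mathbb E\|\widehat P-P\|^2\le1/108$. By Markov's inequality, $\|\widehat P-P\|<1/6$ with probability at least $2/3$. The correct value has $P(y)\ge2/3$ and every other value has $P(y)\le1/3$, so Alice is then correct.

The set $S$ is independent of $w_p$. By Lemma 2 and (a), the relative entropy in Step 3 has expectation at most $4\sqrt q\ln(4n)$. One trial thus costs each remote player $O(\log q+\sqrt q\log n)=O(\sqrt q\log n)$ bits in expectation. There are $O(\sqrt q)$ trials. ∎

## V. Classical communication complexity lower bound

For $q<16$, put $d=2$. For $q\ge16$, put
$$r=\lfloor q/8\rfloor,\qquad m=r(nq)^{40},\qquad d=8m.$$

**Theorem 4.** *For $n\ge4$, $q\ge2$ and this value of $d$, $\mathrm{CC}(\mathrm{BM}_{n,q,d})=\Omega(nq\log n)$.*

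The factor $\log n$ comes from the following lemma, proved in Appendix C. It says that detecting a shift of order two in a sum requires about $\ln n$ information on a typical summand.

**Lemma 4.** *Let $n\ge4$, let $A\cong\mathbb Z_N^a$ with $1\le a\le3$, and let $g\in A$ have order two. Let $(X_p,W_p)$, $p=2,\dots,n$, be independent pairs of finite random variables, with each $X_p$ uniform on $A$. Put $W=(W_2,\dots,W_n)$ and $J=\frac1{n-1}\sum_pI(X_p;W_p)$. The total variation distance between $(W,\sum_pX_p)$ and $(W,g+\sum_pX_p)$ is at most*
$$C_1\min\left\{\frac J{\ln n},\Big(\frac J{\ln n}\Big)^{3/2}\right\},$$
*where $C_1$ is an absolute constant.*

The factor $q$ comes from showing that the players can concentrate only an $O(1/q)$ fraction of their information on common parts of the matching.

### A. Reduction to Deterministic Protocols

Consider a bounded-error protocol of cost $\Lambda$. We may assume $\Lambda\le n^2q$, as otherwise there is nothing to prove. Take any distribution on promised inputs for which $b$ is uniform.

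Since $5/6+1/7<1$, Markov's inequality lets us fix all the protocol's randomness so that the error is at most $2/5$ and the mean total length is at most $7\Lambda$. Now replace each message longer than $140\Lambda$ by a special symbol. This increases the error by at most $1/20$.

Let $M_p$ be the resulting message of player $p$. The original messages were prefix-free, so
$$h:=\frac1{n-1}\sum_{p=2}^nH(M_p)\le\frac{7\Lambda}{n-1}.\tag{3}$$
Under any conditioning, $M_p$ has entropy at most $K:=140\Lambda+1=O(n^2q)$. The error is at most $9/20$, so the distributions of Alice's view for $b=0$ and $b=1$ are at total variation distance at least $1/10$.

Suppose that $q<16$. Use the single block $\{1,2\}$, and give remote player $p$ the vector $(X_p,0)$, with $X_p\in\mathbb Z_N$ independent and uniform. Give Alice $(bN/2-\sum_pX_p,\,0)$. Lemma 4 with $W_p=M_p$ yields $1/10\le C_1h/\ln n$. Together with (3), this proves Theorem 4 in this case. From now on $q\ge16$.

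### B. The Hard Distribution

Divide $[d]$ into $m$ left cells and $m$ right cells, each with four points. Let
$$A=\Big\{v\in\mathbb Z_N^4:\sum_av_a=0\Big\}\cong\mathbb Z_N^3,\qquad g=\frac N2(1,1,1,1)\in A.$$
The permutations in $\mathcal T=\{\mathrm{id},(12),(23),(34)\}$ act on $A$ by permuting coordinates. The inputs are drawn as follows.

1. Choose a uniform *configuration* $\omega=(\mu,\sigma)$, where $\mu$ is a permutation of $[m]$ and $\sigma\in\mathcal T^m$. The matching $\mathcal M$ joins point $a$ of left cell $i$ to point $\sigma_i(a)$ of right cell $\mu(i)$.
2. Independently for each remote player $p$, split $[m]$ uniformly into groups of size $r$. A group gives a block of $\pi_p$, consisting of left cell $i$ and right cell $\mu(i)$ for all $i$ in the group. Each block has $8r\le q$ points.
3. Fill the left and right cells of each $x^p$, $p\ge2$, with independent uniform elements $L^p_i,R^p_i$ of $A$. Put
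$$\delta_i^p=L^p_i-\sigma_iR^p_{\mu(i)}.$$
4. Choose a uniform bit $b$, and put $z_i=bg+\sum_{p\ge2}\delta_i^p$. Alice's vector is $-z_i$ on left cell $i$ and zero on the right cells.

Both parts of the promise hold. Write $\delta^p_{-i}=(\delta^p_j)_{j\ne i}$. For fixed $\pi_p=\pi$ and $\omega$, with only $x^p$ random, define
$$J_p(\pi,\omega,i)=I(M_p;\delta^p_i\mid\delta^p_{-i}),$$
and let
$$J(\omega,i)=\frac1{n-1}\sum_{p=2}^n\mathbb E\big[J_p(\pi_p,\omega,i)\,\big|\,\omega\big].$$

Fix $\omega$, and pass from $b=0$ to $b=1$ by adding $g$ to $z_1,\dots,z_m$ one at a time. At step $i$, apply Lemma 4 with $X_p=\delta^p_i$ and $W_p=(\pi_p,M_p,\delta^p_{-i})$. These pairs are independent given $\omega$, and $W$ determines all of Alice's view except $z_i$. Moreover, $X_p$ is uniform and independent of $(\pi_p,\delta^p_{-i})$, so the quantity $J$ in the lemma is $J(\omega,i)$. The triangle inequality gives
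$$\frac1{10}\le C_1\,\mathbb E\sum_{i=1}^m\min\left\{\frac{J(\omega,i)}{\ln n},\Big(\frac{J(\omega,i)}{\ln n}\Big)^{3/2}\right\}.\tag{4}$$

### C. Information about the Matching

We use the standard fact that
$$I(M;X\mid U)\le I(M;X\mid U,X')\quad\text{if $X$ and $X'$ are independent given $U$.}\tag{5}$$
The next lemma, proved in Appendix D, is the reason for the four-point cells and the permutations $\sigma_i$. It will prevent a short checksum from being informative about every $\delta_i^p$ given the others.

**Lemma 5.** *Let $Y=(L,R)$ be uniform on $A^2$ and independent of $U$. For any finite random variable $M$,*
$$I(M;Y\mid U)\le\sum_{\tau\in\mathcal T}I(M;Y\mid U,\,L-\tau R).$$

In the next two proofs we fix a remote player and omit her index from $M,\pi,L,R,\delta$. Mutual informations are computed with $\pi$ and $\omega$ fixed, and $H_\pi$ denotes the entropy of $M$ for this $\pi$. Thus $H_\pi\le K$ and $\mathbb EH_\pi\le H(M_p)$. Put $Y_i=(L_i,R_{\mu(i)})$ and $\delta=(\delta_1,\dots,\delta_m)$. The $Y_i$ are independent, and they remain independent given $\delta$.

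**Claim 1.** $\mathbb E\sum_iJ(\omega,i)\le4h$.

*Proof.* We have $J_p(\pi,\omega,i)\le I(M;Y_i\mid\delta_{-i})$. Apply Lemma 5 and average over the uniform choice of $\sigma_i$. This gives
$$\mathbb EJ_p(\pi,\omega,i)\le4\,\mathbb E\,I(M;Y_i\mid\delta).$$
By (5) and the chain rule, $\sum_iI(M;Y_i\mid\delta)\le H_\pi$. Now average over $p$. ∎

Call $i$ *heavy for $\omega$* if $J(\omega,i)>r^{-2}$. This property does not depend on the partitions that were actually drawn.

**Claim 2.** $\displaystyle\mathbb E\sum_{i\text{ heavy}}J(\omega,i)\le\frac{32h}{r-1}+O(1/r)$.

*Proof.* The left side is the average over $p$ of
$$S_p=\mathbb E\sum_i\mathbf 1[i\text{ heavy for }\omega]\,J_p(\pi,\omega,i).$$

*Step 1: switching partners.* Write $i\sim j$ if $i\ne j$ and left cells $i,j$ lie in the same block of $\pi$. Let $\omega^{ij}$ be $\omega$ with $\mu(i)$ and $\mu(j)$ exchanged. Given $\pi$, the configuration is uniform among those compatible with $\pi$. Hence $\omega\mapsto\omega^{ij}$ preserves its conditional distribution whenever $i\sim j$. Each $i$ has $r-1$ such indices $j$, so
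$$S_p=\frac1{r-1}\,\mathbb E\sum_{(i,j):\,i\sim j}\mathbf 1[i\text{ heavy for }\omega^{ij}]\,J_p(\pi,\omega^{ij},i).\tag{6}$$

*Step 2: a symmetric bound for one switch.* Let $U=(\delta_k)_{k\ne i,j}$. The two new differences under $\omega^{ij}$ are
$$V=L_i-\sigma_iR_{\mu(j)},\qquad V'=L_j-\sigma_jR_{\mu(i)}.$$
For fixed $Y_i$, the map $Y_j\mapsto(V,V')$ is a bijection of $A^2$. Therefore $(V,V')$ is independent of $(Y_i,U)$, and (5) gives
$$J_p(\pi,\omega^{ij},i)=I(M;V\mid V',U)\le I(M;V,V'\mid U)\le I(M;Y_j\mid Y_i,U).$$
The same argument gives the bound $I(M;Y_i\mid Y_j,U)$. Define
$$\kappa_{ij}(\pi,\omega)=\min\{I(M;Y_j\mid Y_i,\delta),\ I(M;Y_i\mid Y_j,\delta)\}.$$
Let $\omega[\tau,\tau']$ be $\omega$ with $(\sigma_i,\sigma_j)$ replaced by $(\tau,\tau')$. The first entry of the minimum does not depend on $\sigma_i$, and the second does not depend on $\sigma_j$.

Apply Lemma 5 to both of our bounds. For nonnegative numbers, $\min\{\sum_{\tau'}\alpha_{\tau'},\sum_\tau\beta_\tau\}\le\sum_{\tau,\tau'}\min\{\alpha_{\tau'},\beta_\tau\}$. It follows that
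$$J_p(\pi,\omega^{ij},i)\le\sum_{\tau,\tau'\in\mathcal T}\kappa_{ij}(\pi,\omega[\tau,\tau']).\tag{7}$$

Define a graph $\mathcal G_\omega$ on $[m]$ by joining $i$ and $j$ if, for some $\tau,\tau'$, one of them is heavy for $\omega[\tau,\tau']^{ij}$. The presence of this edge does not depend on $\sigma_i,\sigma_j$. Let $\mathcal G_{\omega,\pi}$ consist of the edges of $\mathcal G_\omega$ with $i\sim j$. Insert (7) in (6), average over the 16 values of $(\sigma_i,\sigma_j)$, and pass to unordered pairs. We obtain
$$S_p\le\frac{32}{r-1}\,\mathbb E\sum_{\{i,j\}\in\mathcal G_{\omega,\pi}}\kappa_{ij}(\pi,\omega).\tag{8}$$

*Step 3: forests.* The sum of $\kappa_{ij}$ over any forest is at most $H_\pi$. To see this, root the forest and order its vertices so that parents precede children. By (5), the edge from $j$ to its parent has weight at most $I(M;Y_j\mid\delta,(Y_k)_{k\text{ before }j})$. By the chain rule, these terms sum to at most $H_\pi$.

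The edges inside groups of size $r$ can always be divided into $r-1$ forests. Thus the sum in (8) is always at most $(r-1)K$, and
$$S_p\le\frac{32H(M_p)}{r-1}+32K\Pr[\mathcal G_{\omega,\pi}\text{ has a cycle}].\tag{9}$$

*Step 4: cycles are rare.* By Claim 1, the expected number of heavy indices is at most $4r^2h$. For fixed $i\ne j$, the configuration $\omega^{ij}$ is uniform. Hence $\mathcal G_\omega$ has at most $16m\cdot4r^2h$ edges in expectation. It has more than $m^{5/4}$ edges with probability at most $64r^2h\,m^{-1/4}$.

Suppose that it has at most $m^{5/4}$ edges, and let $X$ be its adjacency matrix. The number of its cycles of length $\ell$ is at most
$$\operatorname{tr}X^\ell\le(\operatorname{tr}X^2)^{\ell/2}\le(2m^{5/4})^{\ell/2}.$$
Given $\omega$, the groups are uniform, so $\ell$ specified vertices lie in one group with probability at most $(r/m)^{\ell-1}$. The expected number of cycles in $\mathcal G_{\omega,\pi}$ is therefore at most
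$$\frac mr\sum_{\ell\ge3}\big(\sqrt2\,r\,m^{-3/8}\big)^\ell\le6r^2m^{-1/8}.$$
Since $h\le K$ and $K\ge1$, the last term of (9) is $O(r^2K^2m^{-1/8})$. We have $K=O(n^2q)$ and $m\ge(nq)^{40}$, so this is $O(1/(nq))$, and hence $O(1/r)$. Averaging (9) over $p$ proves the claim. ∎

*Proof of Theorem 4 for $q\ge16$.* First, (4) and Claim 1 give $h\ge\ln n/(40C_1)$. The term $O(1/r)$ in Claim 2 is therefore also $O(h/r)$.

Now use the first entry of the minimum in (4) for heavy indices and the second for the others. If $i$ is not heavy, then $(J(\omega,i)/\ln n)^{3/2}\le J(\omega,i)/(r\ln n)$. Claims 1 and 2 give
$$\frac{\ln n}{10C_1}\le\frac{4h}r+\frac{32h}{r-1}+O(h/r)=O(h/r).$$
Thus $h=\Omega(q\log n)$, and (3) gives $\Lambda=\Omega(nq\log n)$. ∎

**Remark 1.** The function $\mathrm{BM}_{n,q,d}$ has a deterministic zero-error protocol with $(n-1)(q-1)\log N$ bits. Player $p$ sends $x^p_l-x^p_1$ for the other points $l$ in the block containing $1$, and Alice checks the pair of $\mathcal M$ containing $1$. So for $q=n\ge4$ and the above $d$, this function has zero-error classical complexity $\Theta(n^2\log n)$ and a zero-error quantum protocol with $(n-1)\log n$ bits. The gap between the two protocols of [1] is thus attained, up to a constant factor, in the zero-error model of [1].

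**Remark 2.** Theorem 3 concerns GHZ states shared by all the players. It does not give a zero-error simulation or one with fixed message lengths. Theorem 4 needs simultaneous messages, since $\mathrm{BM}$ becomes easy if Alice may first announce a pair of her matching. Its proof also needs three remote players, for the exponent $3/2$ in Lemma 4. We have not determined $\mathrm{CC}(n,q)$ for $n=2,3$.

## Appendix A: Proof of Lemma 2

If $|w|\le1/2$, put
$$\nu_w(\xi)=Q(\xi)\big(1+2\eta\operatorname{Re}(\bar w\xi)\big).$$
This is nonnegative. Since $\mathbb E_Q\xi=\mathbb E_Q\xi^2=0$, it is a probability distribution with mean $\eta w$. Its relative entropy is at most its $\chi^2$-divergence from $Q$, which equals $2\eta^2|w|^2$.

Suppose that $|w|>1/2$. The convex hull of the $4n$-th roots of unity contains the disc of radius $\eta$, so some distribution on the roots has mean $\eta w$. Its relative entropy is at most $\ln(4n)\le4|w|^2\ln(4n)$. ∎

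## Appendix B: Proof of Lemma 3

*Part (a).* Every POVM element satisfies $E^2\preceq E$. Omitting terms with zero denominator, we have
$$\mathbb E\|w_p\|^2=\frac1d\sum_s\sum_{k,l}\frac{|E_p^s(k,l)|^2}{E_p^s(l,l)}=\frac1d\sum_s\sum_l\frac{(E_p^s)^2(l,l)}{E_p^s(l,l)}\le q.$$

*Part (b).* Abbreviate $G=G_{\vec s}$, $F^y=F^{\,y}_{\vec s}$ and $\gamma_l=G(l,l)$. The matrix $G$ is positive semidefinite by the Schur product theorem. The pair $(k,\vec s)$ is drawn with probability $\gamma_k$, so $\sum_{\vec s}\operatorname{tr}G_{\vec s}=1$. If $\gamma_l=0$, then row and column $l$ of $G$ vanish, and so does $\prod_pw_p(l)$. For $\gamma_l>0$,
$$\prod_{p=2}^nw_p(l)=\frac{G(k,l)}{\sqrt{\gamma_k\gamma_l}}\Big(\frac{\gamma_l}{\gamma_k}\Big)^{\mathrm it_l}.\tag{10}$$
Given the outcomes of Steps 1 and 2, the $\xi_p(l)$ are independent with means $\eta w_p(l)$. By (2),
$$Z(y):=\mathbb E\big[\widehat Z(y)\,\big|\,k,\vec s\big]=\sum_lF^y(k,l)\,\frac{2G(k,l)}{\gamma_k+\gamma_l}.\tag{11}$$
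Consequently,
$$\mathbb E\operatorname{Re}Z(y)=\sum_{\vec s}\ \sum_{k,l:\,\gamma_k\gamma_l>0}\frac{2\gamma_k}{\gamma_k+\gamma_l}\operatorname{Re}\big[F^y(k,l)G(k,l)\big].$$
The real part is symmetric in $k,l$, because both matrices are Hermitian. Averaging the terms $(k,l)$ and $(l,k)$ replaces the fraction by $1$, which gives (1).

*Part (c).* For every $k$,
$$\sum_y\sum_l|F^y(k,l)|^2=\sum_y(F^y)^2(k,k)\le1.\tag{12}$$
Given $(k,\vec s)$, the contributions of different $l$ to $\widehat Z(y)$ are independent. Contribution $l$ has second moment $\sqrt q\,\eta^{-2(n-1)}|F^y(k,l)|^2$. Also,
$$\eta^{2(n-1)}\ge1-\frac{(n-1)\pi^2}{16n^2}\ge\frac47 .$$
By (12), it follows that
$$\mathbb E\|\widehat Z\|^2\le\mathbb E\|Z\|^2+\tfrac74\sqrt q.\tag{13}$$

To bound $Z$, put $\rho=q^{-1/4}$. Direct calculation gives
$$\frac2{1+u}=\frac{1-\rho^2}{2\rho}\,\varphi(u)\,\varphi(u/\rho^2)+\frac\rho{\sqrt u}\,\varphi(u/\rho^2).$$
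Substitute this in (11) with $u=\gamma_l/\gamma_k$, and write $Z=Z_1+Z_2$ for the two resulting parts.

By (10) and $0\le\varphi\le1$, we have $|Z_2(y)|\le\rho\sum_l|F^y(k,l)|\,|w_2(l)|$. Cauchy–Schwarz, (12) and part (a) give
$$\mathbb E\|Z_2\|^2\le\rho^2q=\sqrt q.$$

For $Z_1$ we use the second-moment bound familiar from local estimators in variational Monte Carlo. For real $\theta$, let $D_\theta$ be the diagonal unitary with entries $\gamma_l^{\mathrm i\theta}$, taking the entry $1$ where $\gamma_l=0$. Let $T^y$ be the transpose of $F^y$. These transposes also form a POVM. Define
$$V_\theta(y)=\frac1{\gamma_k}(GD_\theta T^y)(k,k).$$
Cauchy–Schwarz for the positive semidefinite form $G$ gives
$$\gamma_k|V_\theta(y)|^2\le(T^yD_\theta^\dagger GD_\theta T^y)(k,k).$$
Summing over $k$, $y$ and $\vec s$, we obtain
$$\mathbb E\|V_\theta\|^2\le\sum_{\vec s}\operatorname{tr}\Big(D_\theta^\dagger GD_\theta\sum_y(T^y)^2\Big)\le\sum_{\vec s}\operatorname{tr}G_{\vec s}=1.$$
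Applying (2) twice, with independent copies $t,t'$, gives
$$Z_1=\frac{1-\rho^2}{2\rho}\,\mathbb E_{t,t'}\Big[\rho^{-2\mathrm it'}\gamma_k^{-\mathrm i(t+t')}\,V_{t+t'}\Big].$$
The scalar factor inside the expectation has modulus one. Jensen's inequality therefore gives $\mathbb E\|Z_1\|^2\le1/(4\rho^2)=\sqrt q/4$.

By the triangle inequality in $L^2$, $\mathbb E\|Z\|^2\le\frac94\sqrt q$. Together with (13), this proves (c). ∎

## Appendix C: Proof of Lemma 4

Let $\Delta$ be the total variation distance in the lemma. For a character $\chi$ of $A$, put
$$\beta_p(\chi)=\mathbb E\,\big|\mathbb E[\chi(X_p)\mid W_p]\big|,\qquad\beta(\chi)=\frac1{n-1}\sum_p\beta_p(\chi).$$
Given $W$, the $X_p$ are independent. Translation by $g$ negates the Fourier coefficients with $\chi(g)=-1$ and fixes the others. Fourier inversion and the arithmetic–geometric mean inequality give
$$\Delta\le\sum_{\chi(g)=-1}\prod_p\beta_p(\chi)\le8n^3\max_{\chi(g)=-1}\beta(\chi)^{n-1}.\tag{14}$$
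Fix a maximizing $\chi$ and write $\beta=\beta(\chi)$. Pinsker's and Jensen's inequalities give
$$\beta\le\sqrt{2J}.\tag{15}$$

We need a second bound on $\beta$. Write $g=(N/2)v$ with $v\in A$. Since $N$ is a power of two and $\chi(g)=-1$, the value $\chi(v)$ is a primitive $N$-th root of unity. Hence $\chi(X_p)$ is uniform on the $N$-th roots of unity.

Let $\nu$ be the distribution of $X_p$ given $W_p=w$, and let $\nu_0$ be uniform on $A$. Choose $\zeta$ of modulus one with $\zeta\,\mathbb E_\nu\chi=|\mathbb E_\nu\chi|$, and put $\psi=\sqrt n\,(\operatorname{Re}(\zeta\chi)-1)$. We have $1-\cos(2\pi u)\ge8u^2$ for $|u|\le1/2$. Comparing a sum over a grid of spacing $1/N$ with an integral gives
$$\mathbb E_{\nu_0}\exp(\psi)\le\frac1N+\int_{\mathbb R}\exp(-8\sqrt n\,u^2)\,du\le2n^{-1/4}.$$
The variational inequality $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\psi-\ln\mathbb E_{\nu_0}\exp(\psi)$, averaged over $w$ and $p$, now gives
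$$J\ge\tfrac14\ln n-\ln2-\sqrt n\,(1-\beta).\tag{16}$$

There are three cases.

- If $J>\frac18\ln n$, then $\Delta\le1\le(8J/\ln n)^{3/2}$.
- If $4\le n<(2e)^8$, then (14) and (15) give $\Delta\le8n^3(2J)^{3/2}$, and $n$ is bounded.
- If $J\le\frac18\ln n$ and $n\ge(2e)^8$, then (16) gives $\beta\le1-n^{-1/2}$. Use (15) for three of the factors in (14) and this bound for the rest. We obtain
$$\Delta\le8n^3(2J)^{3/2}\exp\big(-(n-4)/\sqrt n\big).$$

In every case, $\Delta=O\big((J/\ln n)^{3/2}\big)$. Finally, $\Delta\le\Delta^{2/3}=O(J/\ln n)$. ∎

## Appendix D: Proof of Lemma 5

For a subgroup $B$ of $A^2$, let $Y_B$ be the coset $Y+B$, and put
$$\mathcal I(B)=I(M;Y\mid U,Y_B).$$
For subgroups $B,B'$, the natural map from $B+B'$ to $(B+B')/B\times(B+B')/B'$ is onto. Hence $Y_B$ and $Y_{B'}$ are independent given $(U,Y_{B+B'})$. By the chain rule and (5),
$$\begin{aligned}\mathcal I(B+B')&=I(M;Y_B\mid U,Y_{B+B'})+\mathcal I(B)\\&\le I(M;Y_B\mid U,Y_{B'})+\mathcal I(B)\\&\le\mathcal I(B')+\mathcal I(B).\end{aligned}$$

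The kernel of $(L,R)\mapsto L-\tau R$ is $B_\tau=\{(\tau v,v):v\in A\}$. The lemma states that $\mathcal I(A^2)\le\sum_\tau\mathcal I(B_\tau)$. It therefore suffices to show that the four subgroups $B_\tau$ generate $A^2$.

Their sum contains the diagonal $B_{\mathrm{id}}$, and hence every $(\tau v-v,0)$. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\mathbb Z_N^4$. For $\tau=(a,a+1)$, take $v=\mathbf e_{a+1}-\mathbf e_c$ with $c\notin\{a,a+1\}$. Then $\tau v-v=\mathbf e_a-\mathbf e_{a+1}$, and these three vectors generate $A$. The sum thus contains both $A\times\{0\}$ and the diagonal, so it equals $A^2$. ∎
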